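\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{H}_N}\newcommand{\ens}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\sym}{sym}\DeclareMathOperator{\skw}{skew}
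\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{A Sharp Rank Threshold for Spurious Local Minima\\ in Graph Filter Identification from Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The filter that diffuses signals over an unknown undirected graph can be estimated by fitting the output covariances of several processes whose input covariances are known. The least-squares cost is a quartic polynomial, and gradient descent is only known to reach one of its stationary points. We ask whether observing more processes removes the spurious local minima. For isotropic inputs and infinitely many processes, we prove that it does so for every filter if and only if the input covariances have \emph{rank one}. More generally, there is no spurious local minimum when the effective rank of the inputs, plus one, is at most the stable rank of the filter. This threshold is sharp at every even stable rank, and above it there can be exponentially many spurious minima. For arbitrary well-conditioned inputs, in any number, we exhibit filters on $N$ nodes with $2^{\Omega(N^{1/4})}$ of them. We then show how to remove these minima without changing the data. Given one white input and a number of randomly oriented inputs that does not depend on $N$, a centered and whitened cost has no spurious local minimum for any invertible filter. The guarantee is stable under sampling errors.
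\end{abstract}

\section{Introduction}\label{S:intro}

Consider an undirected network on $N$ nodes, described by an unknown symmetric graph-shift operator $\bS$. Linear diffusion on this network maps an input $\mathbf{x}$ to an output $\mathbf{y}=\bH\mathbf{x}$, where the graph filter $\bH=\sum_l h_l\bS^l$ is symmetric too. If $M$ processes have known input covariances $\bC_1,\dots,\bC_M$, their output covariances are $\bY_m=\bH\bC_m\bH$. Shafipour, Segarra, Marques and Mateos~\cite{source} infer the network by estimating $\bH$ from these matrices and passing its eigenvectors to the method of~\cite{templates}. When $\bH$ may be indefinite, their first algorithm runs projected gradient descent, from several random starting points, on
\begin{equation}\label{E:cost}
f_M(\bK)=\frac1M\sum_{m=1}^M\|\bK\bC_m\bK^T-\hat{\bY}_m\|_F^2
\end{equation}
over symmetric $\bK$. Here $\hat{\bY}_m$ is $\bY_m$ or an estimate of it.

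With one process and exact data, \eqref{E:cost} typically has $2^N$ global minimizers. Further processes can leave $\pm\bH$ as the only ones~\cite{source}, but the others might survive as local minimizers. This raises our question: \emph{do enough processes remove the spurious local minima of \eqref{E:cost}, and if not, what does?}

The answer depends on two ranks. One is the stable rank $\sr(\bH)=\|\bH\|_F^2/\|\bH\|_2^2$ of the filter. The other is an effective rank $\rho$ of the inputs, which equals $r$ for Wishart covariances with $r$ degrees of freedom. For isotropic inputs and $M\to\infty$, we show that there is no spurious local minimum if
\begin{equation}\label{E:threshold}
\rho+1\le\max\{2,\sr(\bH)\},
\end{equation}
and that this bound cannot be raised at any even value of the stable rank. Covariances always have $\rho\ge1$, with equality only at rank one. So every isotropic ensemble of higher rank leaves spurious minima for some filters, however many processes are observed. Differences of covariances, on the other hand, can have much smaller $\rho$, and whitening raises the stable rank to $N$. These two operations give a cost that is free of spurious minima with a number of processes independent of $N$.

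\noindent\textbf{Relation to prior work.} The cost \eqref{E:cost} comes from~\cite{source}, which guarantees convergence to a stationary point and offers a more expensive semidefinite relaxation as an alternative. Related covariance-based methods use tensor decompositions~\cite{shen}, optimization over orthogonal matrices for directed graphs~\cite{directed}, or structural equation models~\cite{covmatch}. We know of no earlier result on the local minima of \eqref{E:cost}.

The closest theory is that of low-rank matrix sensing, since \eqref{E:cost} fits linear measurements of the rank-one matrix $\mathrm{vec}(\bK)\mathrm{vec}(\bK)^T$. At rank one, a restricted isometry constant below $1/2$ excludes spurious minima, and $1/2$ is sharp~\cite{zjsl,zsl}; see~\cite{mcraezhang} for recent extensions. That condition fails for every isotropic ensemble of covariances (Remark~\ref{R:rip}). From this literature we borrow the test direction $\bK-\bH$~\cite{gjz} and the idea of combining first- and second-order conditions in one certificate~\cite{zsl}. Our certificate needs upper bounds only at the true filter, which is what allows $\rho$ to be of order $N$. The boundary case of our proof is essentially the two-dimensional example of~\cite{zjsl}. Exponentially many spurious minima are known in matrix completion~\cite{yalcin}. Our results for finite $M$ are analogous to those for synchronization on expander graphs~\cite{abdalla,mcraeboumal}. They rest on an estimate of quantum-expander type~\cite{hastings,pisier}, which we prove by a dyadic argument in the style of~\cite{bilu}.

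\noindent\textbf{Paper outline.} Section~\ref{S:problem} defines the effective rank and computes the limiting cost. Section~\ref{S:ensemble} establishes \eqref{E:threshold} and its sharpness. Section~\ref{S:finite} treats finitely many processes, and Section~\ref{S:fix} presents the modified cost. Section~\ref{S:conclusion} concludes. The longer proofs are in the Appendix.

\noindent\textbf{Notation.} The real symmetric $N\times N$ matrices form the space $\Sym$, and $N\ge2$. We write $\ip{\bK}{\bL}=\tr(\bK^T\bL)$. The Frobenius norm is $\|\cdot\|_F$ or simply $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. Also, $\sym\bX=(\bX+\bX^T)/2$ and $\skw\bX=(\bX-\bX^T)/2$. The symbols $c_0,c_1,c_2,C$ denote positive absolute constants, and $C$ may change between occurrences.

\section{Problem Statement}\label{S:problem}

Let $\bH\ne\mathbf{0}$. A local minimizer is \emph{spurious} if it differs from $\pm\bH$. A point is \emph{second-order critical} if the gradient vanishes there and the Hessian is positive semidefinite (PSD). The data are exact, $\hat{\bY}_m=\bY_m$, unless stated otherwise.

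Our negative results concern minimization over $\Sym$, as in~\cite{source}. The positive ones hold over any linear space $\mathcal{V}\subseteq\RR^{N\times N}$ containing $\bH$, with $\bY_m=\bH\bC_m\bH^T$, and they allow the symmetric matrices $\bC_m$ to be indefinite. Section~\ref{S:fix} needs this generality, which also covers directed graphs.

\subsection{Isotropic inputs and their effective rank}

Call a random symmetric matrix $\bC$ \emph{isotropic} if, for some $a\ge0$ and $b>0$,
\begin{equation}\label{E:iso}
\EE[C_{ij}C_{kl}]=a\,\delta_{ij}\delta_{kl}+b\,(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\end{equation}
The second moments have this form whenever they are finite and the law of $\bC$ is invariant under orthogonal conjugation. The \emph{effective rank} is $\rho:=a/b$, and we put $g:=\rho+1$. For example, a sum of $r$ outer products of independent standard Gaussian vectors has $a=r^2$, $b=r$ and $\rho=r$. Summing \eqref{E:iso} gives
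\begin{equation}\label{E:traces}
\EE(\tr\bC)^2=aN^2+2bN,\qquad \EE\tr(\bC^2)=aN+bN(N+1).
\end{equation}
The difference of these two quantities is $(a-b)N(N-1)$. Therefore \emph{a PSD isotropic ensemble has $\rho\ge1$, with equality if and only if $\mathrm{rank}(\bC)\le1$ almost surely.}

\subsection{The ensemble cost}

If the $\bC_m$ are independent copies of $\bC$, then $f_M/b$ converges to the \emph{ensemble cost}
\[
f(\bK):=b^{-1}\EE\|\bK\bC\bK^T-\bH\bC\bH^T\|^2 .
\]
Define the symmetric bilinear map $\phi(\bK,\bL):=\sym(\bK\bC\bL^T)$, and give random matrices the inner product $\ip{\cdot}{\cdot}_\ens:=b^{-1}\EE\ip{\cdot}{\cdot}$. By \eqref{E:iso}, $\EE[\bC\bX\bC]=a\bX+b\bX^T+b\tr(\bX)\bI$. It follows that
\begin{equation}\label{E:kernel}
\ip{\phi(\bK,\bK)}{\phi(\bL,\bL)}_\ens=\rho\|\bK^T\bL\|^2+\tr[(\bK^T\bL)^2]+\ip{\bK}{\bL}^2 .
\end{equation}
Expanding $f(\bK)=\|\phi(\bK,\bK)-\phi(\bH,\bH)\|_\ens^2$, we obtain
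\begin{equation}\label{E:f}
f(\bK)=g\|\bK\bK^T-\bH\bH^T\|^2+\|\bK^T\bH-\bH^T\bK\|^2+\big(\|\bK\|^4+\|\bH\|^4-2\ip{\bK}{\bH}^2\big).
\end{equation}
The term in parentheses vanishes only at $\pm\bH$. The first term is the cost of a single white process, and it vanishes at every symmetric square root of $\bH^2$. The effective rank sets the weight of this ambiguous term, and averaging over more processes does not reduce it.

\section{Landscape of the Ensemble Cost}\label{S:ensemble}

\subsection{Inputs of low effective rank}

The ambiguous term is harmless as long as its weight does not exceed the stable rank.

\begin{proposition}\label{P:benign}
Let $\bC$ be isotropic with $\rho+1\le\max\{2,\sr(\bH)\}$. Then $\pm\bH$ are the only local minimizers of $f$ on any linear space $\mathcal{V}$ containing $\bH$.
\end{proposition}
\pf See Appendix~\ref{A:benign}. \done

The filter may be singular, indefinite or badly conditioned, and it may have repeated eigenvalues.

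\begin{remark}[Restricted isometry]\label{R:rip}
The term in parentheses in \eqref{E:f} is the squared distance between the rank-one liftings of $\bK$ and $\bH$. The ratio of $f$ to this term is $1$ if $\bK\ne\pm\bH$ are commuting symmetric matrices with equal squares. It is $\rho+2$ if $\bK=\mathbf{0}$ and $\bH$ has rank one. The restricted isometry constant is thus at least $(\rho+1)/(\rho+3)$. For covariances this is never below $1/2$, and within the range of Proposition~\ref{P:benign} it can be $1-O(1/N)$.
\end{remark}

\subsection{Inputs of high effective rank}

Next take $\bH\in\Sym$ whose spectrum, with multiplicities, is symmetric about zero. Every odd polynomial in the adjacency matrix of a bipartite graph has this property. Proposition~\ref{P:benign} excludes spurious minimizers when $g\|\bH\|_2^2\le\|\bH\|_F^2$. They appear when the opposite inequality holds for the smallest nonzero singular value.

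\begin{proposition}\label{P:traps}
Let $\bC$ be isotropic. Let $\bH\in\Sym$ have a symmetric spectrum and $\ell$ distinct nonzero singular values, the smallest being $\sigma_{\min}$. If $(\rho+1)\sigma_{\min}^2>\|\bH\|_F^2$, then:\\
a) $f$ has at least $2^\ell$ spurious local minimizers on $\Sym$, each with positive cost and positive definite Hessian.\\
b) There is a neighborhood of $\bH$ in $\Sym$ such that, almost surely for all large $M$, the same is true of $f_M$ for every filter in that neighborhood.
\end{proposition}
\pf See Appendix~\ref{A:traps}. \done

Together the two propositions locate the threshold exactly.

\begin{corollary}\label{C:sharp}
Let $\bC$ be isotropic and PSD, and minimize $f$ over $\Sym$.\\
a) Let $n$ be even with $2\le n\le N$. Every filter of stable rank at least $n$ is free of spurious local minimizers if and only if $\rho\le n-1$.\\
b) Every filter is free of spurious local minimizers if and only if $\mathrm{rank}(\bC)\le1$ almost surely.\\
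c) If $\rho>n-1$ for an even $n$ with $2\le n\le N$, then an open set of filters has at least $2^{n/2}$ spurious local minimizers.
\end{corollary}
\pf Sufficiency in a) and b) follows from Proposition~\ref{P:benign}. If $\rho>n-1$, apply Proposition~\ref{P:traps} to a filter of rank $n$ with eigenvalues $1$ and $-1$, each of multiplicity $n/2$. This gives necessity in a), and $n=2$ gives necessity in b). For c), perturb the $n/2$ pairs of eigenvalues so that their magnitudes are distinct. Minimizers with positive definite Hessian persist under further small changes of the filter. \done

\begin{remark}[The test ensemble of~\cite{source}]
Several experiments in~\cite{source} use input covariances whose eigenvalues are absolute values of independent standard normal variables. If the eigenvectors are modeled as uniformly distributed, \eqref{E:traces} gives $\rho=1+2(N+2)/(\pi-2)>1.75N$. For even $N$, a filter with eigenvalues $\pm\sigma_i$ and distinct $\sigma_i\in[1,1.3]$ then has at least $2^{N/2}$ spurious minimizers. The minimizers we construct are functions of $\bH^2$. For an odd filter on a bipartite graph, they vanish on every edge.
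\end{remark}

\section{Finitely Many Diffusion Processes}\label{S:finite}

\subsection{Arbitrary well-conditioned inputs}

On large graphs, spurious minimizers occur without any randomness or isotropy of the inputs, and for every $M$.

\begin{proposition}\label{P:any}
Let $M\ge1$, and let $\bC_1,\dots,\bC_M$ be any covariances with $\bI\preceq\bC_m\preceq\kappa\bI$. If $N>36\kappa^3n^4$ for an integer $n\ge2$, then for all $\bH$ in a nonempty open subset of $\Sym$, the cost $f_M$ has at least $2^n-2$ spurious local minimizers on $\Sym$.
\end{proposition}
\pf See Appendix~\ref{A:any}. \done

Whenever the data determine $\bH$ up to sign, none of these minimizers is global.

\subsection{Randomly oriented inputs}

Below the threshold, finitely many processes suffice. Let $N\ge3$ and $\bC_m=\bU_m\bLam\bU_m^T$, where the $\bU_m$ are independent uniformly distributed orthogonal matrices. The real diagonal matrix $\bLam$ is fixed, is not a multiple of $\bI$, and has nonzero trace. It determines $a$, $b$ and $\rho$ through \eqref{E:traces}, and we assume $\rho\ge0$. Put $\mu:=N\|\bLam\|_2/|\tr\bLam|$.

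\begin{proposition}\label{P:finite}
Fix $\bH$ and $\delta\in(0,1)$ with $\rho+1\le(1-\delta)\sr(\bH)$, and suppose that $M/\log^2(2M)\ge c_1\mu^4/\delta^2$. There is an event of probability at least $1-e^{-N}$, depending on $\bH$ only through $\bH^T\bH$, on which the following holds. For every linear space $\mathcal{V}\ni\bH$ and all data with
\[
\nu:=\frac{1}{\sqrt b\,\|\bH\|_F^2}\Big(\frac1M\sum_{m=1}^M\|\hat{\bY}_m-\bY_m\|_F^2\Big)^{1/2}\le\frac{\delta}{c_1},
\]
every second-order critical point $\bK$ of $f_M$ on $\mathcal{V}$ satisfies $\min_\pm\|\bK\mp\bH\|_F\le c_1\nu\|\bH\|_F$. In particular, with exact data the only such points are $\pm\bH$.
\end{proposition}
\pf See Appendix~\ref{A:finite}. \done

For example, random orthogonal projections of rank $r\le N/2$ have $\rho\le2r+1$ and $\mu=N/r$. If $\sr(\bH)$ is a fixed fraction of $N$, we can take $r$ to be a smaller fixed fraction. A bounded number of such processes then removes all spurious minimizers of the original cost.

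\section{A Cost without Spurious Minimizers}\label{S:fix}

Low-rank inputs may not be available. However, the map from input to output covariances is linear, so the data also give the response to any difference of inputs. Suppose that, besides the processes $\bC_m=\bU_m\bLam\bU_m^T$ with $\bLam\succeq\mathbf{0}$, we observe a white process $\bC_0=\bI$. Let $\bar\lambda$ and $\varsigma>0$ be the mean and standard deviation of the diagonal entries of $\bLam$. Set
\[
\gamma:=\bar\lambda-\varsigma/2,\qquad \bW:=\hat{\bY}_0^{-1/2},\qquad \chi:=\|\bLam-\bar\lambda\bI\|_2/\varsigma,\qquad\beta:=\|\bLam\|_2/\varsigma,
\]
and replace \eqref{E:cost} by the centered and whitened cost
\begin{equation}\label{E:new}
\tilde f_M(\bK)=\frac1M\sum_{m=1}^M\big\|\bW\big[\bK(\bC_m-\gamma\bI)\bK-(\hat{\bY}_m-\gamma\hat{\bY}_0)\big]\bW\big\|_F^2,\qquad\bK\in\Sym .
\end{equation}

\begin{corollary}\label{C:fix}
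Let $N\ge3$ and $M/\log^2(2M)\ge c_2\chi^4$.\\
a) With exact data and probability at least $1-e^{-N}$, the only second-order critical points of \eqref{E:new} are $\pm\bH$, simultaneously for all invertible $\bH\in\Sym$.\\
b) Let $\bH\in\Sym$ be invertible, and let each $\hat{\bY}_m$ be the sample covariance of $P\ge c_2\beta^2N$ outputs with independent zero-mean Gaussian inputs. With probability at least $1-(2M+3)e^{-N}$, every second-order critical point satisfies
\[
\min_\pm\frac{\|\bK\mp\bH\|_F}{\sqrt N\,\|\bH\|_2}\le c_2\beta\sqrt{N/P}.
\]
\end{corollary}
\pf In the variable $\bW\bK$, the cost \eqref{E:new} has the form \eqref{E:cost} on $\mathcal{V}=\bW\Sym$, with filter $\bW\bH$ and input spectrum $\bLam-\gamma\bI$. For this spectrum, \eqref{E:traces} gives
\[
b=\frac{\varsigma^2}{N+1-2/N},\qquad\rho=\frac{N+1}{4}-\frac{5}{2N}.
\]
Thus $1\le\rho+1\le N/2$. Moreover $\mu\le2\chi+1\le3\chi$. With exact data, $(\bW\bH)^T\bW\bH=\bI$ for every invertible $\bH$, so the stable rank is $N$. Proposition~\ref{P:finite} with $\delta=1/2$ proves a).

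For b), write $\hat{\bY}_m=\bH\hat{\bC}_m\bH$, where $\hat{\bC}_m$ is the sample covariance of the unobserved inputs. For each $m$, we have $\|\hat{\bC}_m-\bC_m\|_2\le C\|\bC_m\|_2\sqrt{N/P}$ with probability at least $1-2e^{-N}$~\cite[Thm.~4.6.1]{vershynin}. The matrix $(\bW\bH)^T\bW\bH=\hat{\bC}_0^{-1}$ is independent of the $\bU_m$, so we may condition on it. For large $c_2$ we have $\|\hat{\bC}_0-\bI\|_2\le1/5$, hence $\sr(\bW\bH)\ge2N/3$, and we can take $\delta=1/4$. The error in the $m$th data matrix is $\bW\bH[(\hat{\bC}_m-\bC_m)-\gamma(\hat{\bC}_0-\bI)]\bH\bW$. Since $|\gamma|\le\|\bLam\|_2$, its Frobenius norm is at most $C\|\bLam\|_2N/\sqrt P$. So $\nu\le C\beta\sqrt{N/P}$, and Proposition~\ref{P:finite} gives $\min_\pm\|\bW(\bK\mp\bH)\|_F\le C\nu\sqrt N$. Finally, $\|\bW^{-1}\|_2\le2\|\bH\|_2$. \done

\begin{remark}[Two costs on the same data]
Let $N$ be even, and let half of the diagonal entries of $\bLam$ equal $1$ and half equal $2$. Then $\chi=1$, so $M$ can be an absolute constant. By Proposition~\ref{P:any}, the original cost of these $M+1$ processes has $2^{\Omega(N^{1/4})}$ spurious minimizers for some invertible filters. By Corollary~\ref{C:fix}, with high probability \eqref{E:new} has none for any invertible filter. All its other critical points have a direction of negative curvature, the situation in which randomly initialized gradient descent is known to avoid them~\cite{lee}. A gradient of either cost takes $O(MN^3)$ operations.
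\end{remark}

\section{Concluding Summary}\label{S:conclusion}

Observing more diffusion processes does not by itself remove the spurious minima of least-squares filter identification. For isotropic inputs, the worst case is governed by a sharp comparison between the effective rank of the inputs and the stable rank of the filter, and only rank-one inputs are safe for all filters. Centering lowers the first rank and whitening raises the second. After both, a number of processes independent of the size of the graph is enough.

Several questions remain. The threshold is exact over each class in Corollary~\ref{C:sharp}, but we have not determined it for every individual filter. In Proposition~\ref{P:traps}b) the required $M$ may depend on $N$. We do not know whether some anisotropic, badly conditioned family of positive definite inputs is safe for all filters. Finally, we have not estimated the basins of attraction of the spurious minima, and we report no numerical tests.

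\appendices

\section{Proof of Proposition~\ref{P:benign}}\label{A:benign}

Scale so that $\|\bH\|=1$. We have $\phi(\bK,\bL)=\phi(\bP,\bP)-\phi(\bQ,\bQ)$ for $\bP=(\bK+\bL)/2$ and $\bQ=(\bK-\bL)/2$. Applying \eqref{E:f} to the pair $\bP,\bQ$ gives
\begin{equation}\label{E:tangent}
\|\phi(\bK,\bL)\|_\ens^2=g\|\sym(\bK\bL^T)\|^2+\|\skw(\bK^T\bL)\|^2+\tfrac12\big(\|\bK\|^2\|\bL\|^2+\ip{\bK}{\bL}^2\big).
\end{equation}
The hypothesis \eqref{E:threshold} enters only through the next lemma.

\begin{lemma}\label{L:upper}
Under \eqref{E:threshold}, every $\bL\in\RR^{N\times N}$ satisfies
\begin{align}
2\|\phi(\bH,\bL)\|_\ens^2&\le3\big(\|\bL\|^2+\ip{\bH}{\bL}^2\big),\label{E:U1}\\
\ip{\phi(\bH,\bH)}{\phi(\bL,\bL)}_\ens&\le(1-\delta)\|\bL\|^2+2\ip{\bH}{\bL}^2\label{E:U2}
\end{align}
with $\delta=0$. If $g\le(1-\delta)\sr(\bH)$ for some $\delta\in(0,1)$, then \eqref{E:U2} holds with that $\delta$.
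\end{lemma}
\pf The right sides of \eqref{E:kernel} and \eqref{E:tangent} do not change when both arguments are multiplied by the same orthogonal matrices on the left and right. So assume $\bH=\mathrm{diag}(\sigma_i)$ with $\sum_i\sigma_i^2=1$. Put $S:=\frac12\sum_{i,j}(\sigma_i^2+\sigma_j^2)L_{ij}^2$. Direct expansion and the Cauchy--Schwarz inequality give, respectively,
\[
\|\sym(\bH\bL^T)\|^2+\|\skw(\bH^T\bL)\|^2=S,\qquad\|\sym(\bH^T\bL)\|^2\le S .
\]
As $g\ge1$, the first two terms of \eqref{E:tangent} with $\bK=\bH$ add up to at most $gS$.

Suppose $g\|\bH\|_2^2\le1-\delta$ with $\delta\ge0$. Then $gS\le\|\bL\|^2$, and the first two terms of \eqref{E:kernel} add up to at most $g\|\bH^T\bL\|^2\le(1-\delta)\|\bL\|^2$. Both claims follow.

Suppose instead that $g\le2$. The first two terms of \eqref{E:kernel} then add up to at most $2\|\sym(\bH^T\bL)\|^2\le2S$. So both claims follow from $2S\le\|\bL\|^2+\ip{\bH}{\bL}^2$. To see this inequality, use $\sigma_i^2+\sigma_j^2\le1$ for the terms with $i\ne j$. For the others,
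\[
2\sum_i\sigma_i^2L_{ii}^2\le\tfrac12\sum_{i,j}(\sigma_iL_{jj}+\sigma_jL_{ii})^2=\sum_iL_{ii}^2+\ip{\bH}{\bL}^2 .
\]
\done

Fix $\bK\in\mathcal{V}$, and put $q:=\|\bK\|^2$ and $c:=\ip{\bK}{\bH}$. Replacing $\bH$ by $-\bH$ if necessary, assume $c\ge0$. Write
\[
A:=\phi(\bK,\bK),\quad B:=\phi(\bK,\bH),\quad Y:=\phi(\bH,\bH),\quad R:=A-Y,\quad\bD:=\bK-\bH .
\]
For any direction $\bDel$,
\[
f(\bK+\epsilon\bDel)=f(\bK)+4\epsilon\ip{R}{\phi(\bK,\bDel)}_\ens+2\epsilon^2\big[2\|\phi(\bK,\bDel)\|_\ens^2+\ip{R}{\phi(\bDel,\bDel)}_\ens\big]+O(\epsilon^3).
\]
With $t:=5c/4$, define
\begin{equation}\label{E:Gamma}
\Gamma_1:=\ip{R}{\phi(\bK,\bD)}_\ens,\qquad\Gamma_2:=2\|B-tA\|_\ens^2+\ip{R}{Y+4tB-(4+2t^2)A}_\ens .
\end{equation}
At a critical point, $\ip{R}{A}_\ens=\ip{R}{B}_\ens=0$. Hence $\Gamma_1=0$, and $\Gamma_2$ equals the bracket above for $\bDel=\bH-t\bK$. So \emph{a second-order critical point has $\Gamma_1=0$ and $\Gamma_2\ge0$.} The following bounds hold for every $\bK$, critical or not.

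\begin{lemma}\label{L:cert}
Let $d:=\|\bD\|^2$ and $u:=q-c$, and let $\delta$ be as in Lemma~\ref{L:upper}. If $c\ge9/20$, then
\begin{equation}\label{E:G1}
2\Gamma_1\ge2g\big\|\bD\bD^T+\tfrac32\sym(\bH\bD^T)\big\|^2+u^2+d/20 .
\end{equation}
If $0\le c\le9/20$, then
\begin{equation}\label{E:G2}
-\Gamma_2\ge g\|(1+t^2)\bH\bH^T-2\bK\bK^T\|^2+(2q-1+t^2/2)^2+c^2/5+\delta q/3 .
\end{equation}
\end{lemma}
\pf Put $v:=1-c=-\ip{\bH}{\bD}$, so that $d=u+v$ and $v^2\le d$. Let $\bL:=\bK+\bH/2=\bD+3\bH/2$. Since $R=\phi(\bK+\bH,\bD)$,
\[
\Gamma_1=\|\phi(\bL,\bD)\|_\ens^2-\tfrac14\|\phi(\bH,\bD)\|_\ens^2 .
\]
We have $\|\bL\|^2=u+2c+1/4$ and $\ip{\bL}{\bD}=u-v/2$. So \eqref{E:tangent} and \eqref{E:U1} give $2\Gamma_1\ge2g\|\sym(\bL\bD^T)\|^2+\psi$, where
\[
\psi=(u+2c+\tfrac14)d+(u-\tfrac v2)^2-\tfrac34(d+v^2)=2u^2+(2c-\tfrac12)d-\tfrac12v^2 .
\]
If $c\ge3/5$, then $\psi\ge2u^2+(2c-1)d\ge u^2+d/20$. If $9/20\le c\le3/5$, then $v\in[0.4,0.55]$, and
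\[
\psi-u^2-d/20\ge(u^2+0.35u)+v(0.35-v/2)\ge-0.031+0.041>0 .
\]
This proves \eqref{E:G1}.

For \eqref{E:G2} we use the identity
\begin{equation}\label{E:identity}
\Gamma_2=-\|(1+t^2)Y-2A\|_\ens^2+2\|B-tY\|_\ens^2+(1-2t^2)\ip{A}{Y}_\ens+t^4\|Y\|_\ens^2 .
\end{equation}
Indeed, both sides expand to $2\|B\|_\ens^2-4\|A\|_\ens^2-\|Y\|_\ens^2+(5+2t^2)\ip{A}{Y}_\ens-4t\ip{B}{Y}_\ens$. Let $G$ be the first term on the right of \eqref{E:G2}. Apply \eqref{E:f} to $\sqrt2\,\bK$ and $\sqrt{1+t^2}\,\bH$, apply \eqref{E:U1} to $\bK-t\bH$, and apply \eqref{E:U2} to $\bK$ and to $\bH$. This gives
\begin{equation}\label{E:four}
\begin{gathered}
\|(1+t^2)Y-2A\|_\ens^2\ge G+(1+t^2)^2+4q^2-4(1+t^2)c^2,\\
2\|B-tY\|_\ens^2\le3(q-c^2)+6(t-c)^2,\qquad\ip{A}{Y}_\ens\le(1-\delta)q+2c^2,\qquad\|Y\|_\ens^2\le3 .
\end{gathered}
\end{equation}
As $t\le9/16$, we have $1-2t^2\ge1/3$. Substituting in \eqref{E:identity} and completing the square in $q$,
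\[
\Gamma_2\le-G-(2q-1+t^2/2)^2-\delta q/3+\big[3c^2-3t^2+6(t-c)^2+\tfrac94t^4\big].
\]
The bracket equals $-\frac{21}{16}c^2+\frac{5625}{1024}c^4$, which is at most $-c^2/5$ for $c\le9/20$. \done

Now let $\bK$ be a local minimizer. If $c\ge9/20$, then $\Gamma_1=0$ and \eqref{E:G1} give $\bK=\bH$. Otherwise $\Gamma_2\ge0$, and \eqref{E:G2} with $\delta=0$ forces $c=t=0$, $q=1/2$, $G=0$, and equality in the first three bounds of \eqref{E:four}. That is,
\[
\|Y-2A\|_\ens^2=2,\qquad\|B\|_\ens^2=3/4,\qquad\ip{A}{Y}_\ens=1/2 .
\]
Criticality gives $\|A\|_\ens^2=1/2$, hence $\|Y\|_\ens^2=2$, and it gives $\ip{A}{B}_\ens=\ip{Y}{B}_\ens=:\omega$. Therefore
\[
f(x\bK+y\bH)=\tfrac12x^4+3x^2y^2+x^2(y^2-1)+2(y^2-1)^2+4\omega xy(x^2+y^2-1).
\]
Take $x=\sqrt{1-4y^2}$ with $y\ne0$ small, and choose the sign of $y$ so that the last term is not positive. The cost is then at most $3/2-6y^4$, while $f(\bK)=3/2$. This contradicts local minimality. \done

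\section{Proof of Proposition~\ref{P:traps}}\label{A:traps}

By \eqref{E:f} we may assume $\bH=\mathrm{diag}(\lambda_i)$. On $\Sym$,
\[
f(\bK)=g\tr\bK^4+\|\bK\|^4-2\rho\tr(\bK^2\bH^2)-2\tr(\bK\bH\bK\bH)-2\ip{\bK}{\bH}^2+\text{const}.
\]
Let $n:=\mathrm{rank}(\bH)$ and $\tau:=\|\bH\|^2/(g+n)$. The hypothesis gives $g>n$, and $\tau/\lambda_i^2<g/(g+n)$ whenever $\lambda_i\ne0$. Choose a sign $s(\sigma)$ for each of the $\ell$ distinct nonzero singular values $\sigma$. Define $\bK=\mathrm{diag}(k_i)$ by
\[
k_i=s(|\lambda_i|)\sqrt{\lambda_i^2-\tau}\quad\text{if }\lambda_i\ne0,\qquad k_i=0\quad\text{otherwise}.
\]
The symmetry of the spectrum gives $\ip{\bK}{\bH}=0$, so $f(\bK)>0$. Also $\|\bK\|^2=\|\bH\|^2-n\tau=g\tau$. The gradient at $\bK$ is diagonal, with entries $4k_i[g(k_i^2-\lambda_i^2)+g\tau]=0$.

Half the coefficient of $\epsilon^2$ in $f(\bK+\epsilon\bDel)$ is
\begin{equation}\label{E:hess}
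\sum_{i,j}w_{ij}\Delta_{ij}^2+2\ip{\bK}{\bDel}^2-\ip{\bH}{\bDel}^2,\qquad w_{ij}=g(k_i^2+k_ik_j+k_j^2+\tau)-\tfrac\rho2(\lambda_i^2+\lambda_j^2)-\lambda_i\lambda_j .
\end{equation}
All the weights are positive. If $\lambda_i=\lambda_j=0$, then $w_{ij}=g\tau$. If $\lambda_i\ne0=\lambda_j$, then $w_{ij}=(g-\rho/2)\lambda_i^2$. If both are nonzero, then
\[
w_{ij}=\tfrac g2(k_i+k_j)^2+\tfrac12(\lambda_i-\lambda_j)^2,
\]
and $\lambda_i=\lambda_j$ implies $k_i=k_j\ne0$. Finally, $k_i^2/\lambda_i^2>n/(g+n)$ for $\lambda_i\neq0$, so
\[
\theta:=\sum_{\lambda_i\ne0}\frac{\lambda_i^2}{w_{ii}}=\sum_{\lambda_i\ne0}\frac{\lambda_i^2}{2gk_i^2}<\frac{g+n}{2g}<1 .
\]
By Cauchy--Schwarz, $\ip{\bH}{\bDel}^2\le\theta\sum_iw_{ii}\Delta_{ii}^2$. Hence \eqref{E:hess} is positive definite, which proves a).

The coefficients of the polynomial $f_M$ depend smoothly on the filter and on the empirical second moments of the $\bC_m$. Those moments converge almost surely to \eqref{E:iso}. The implicit function theorem, applied at each of the $2^\ell$ minimizers, gives b). \done

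\section{Proof of Proposition~\ref{P:any}}\label{A:any}

Let $\bar{\bC}$ be the average of the $\bC_m$, so that $\bI\preceq\bar{\bC}\preceq\kappa\bI$. Put $\bQ_m:=\bar{\bC}^{-1/2}\bC_m\bar{\bC}^{-1/2}$, and write $\tilde{\bK}:=\bar{\bC}^{1/2}\bK\bar{\bC}^{1/2}$ for any $\bK\in\Sym$. Then $\bK\bC_m\bK=\bar{\bC}^{-1/2}\tilde{\bK}\bQ_m\tilde{\bK}\bar{\bC}^{-1/2}$, and the $\bQ_m$ average to $\bI$. Using Jensen's inequality for the lower bound,
\begin{equation}\label{E:sandwich}
\kappa^{-2}\|\tilde{\bK}^2-\tilde{\bH}^2\|^2\le f_M(\bK)\le\frac1M\sum_m\|\tilde{\bK}\bQ_m\tilde{\bK}-\tilde{\bH}\bQ_m\tilde{\bH}\|^2 .
\end{equation}
Since $\mathbf{0}\preceq\bQ_m\preceq\kappa\bI$, we have $M^{-1}\sum_m\|\bQ_m\|^2\le\kappa N$. A uniformly random set of $n$ indices contains two given distinct indices with probability at most $n^2/N^2$. After relabeling, we may therefore assume
\[
\frac1M\sum_m\ \sum_{i,j\le n,\ i\ne j}(\bQ_m)_{ij}^2\le\frac{\kappa n^2}{N}.
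\]
For $s\in\{-1,1\}^n$, define $\bK_s$ by $\tilde{\bK}_s=\mathrm{diag}(s_1\sqrt1,\dots,s_n\sqrt n,0,\dots,0)$. Let $\bH_0$ be the one with all signs positive. For $\bH=\bH_0$, the upper bound in \eqref{E:sandwich} gives $f_M(\bK_s)\le4\kappa n^4/N<1/(9\kappa^2)$. So for all $\bH$ in a neighborhood of $\bH_0$,
\[
\zeta:=\max_sf_M(\bK_s)<1/(9\kappa^2),\qquad\|\tilde{\bH}^2-\tilde{\bH}_0^2\|_2<1/6 .
\]
Fix such an $\bH$. By the lower bound in \eqref{E:sandwich}, the set $\{f_M\le\zeta\}$ is compact, and $\|\tilde{\bK}^2-\tilde{\bH}_0^2\|_2<1/2$ on it. By Weyl's inequality, $\tilde{\bK}^2$ then has exactly one eigenvalue in each interval $(i-1/2,i+1/2)$, $1\le i\le n$. The signs of the corresponding $n$ eigenvalues of $\tilde{\bK}$ are locally constant. They split $\{f_M\le\zeta\}$ into $2^n$ disjoint compact pieces, and the piece with signs $s$ contains $\bK_s$. A minimizer of $f_M$ on a piece is a local minimizer on $\Sym$, because any nearby point of lower cost would lie in the same piece. At most two pieces contain $\bH$ or $-\bH$. \done

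\section{Proof of Proposition~\ref{P:finite}}\label{A:finite}

Define the self-adjoint operator $\Xi(\bX):=M^{-1}\sum_m\bC_m\bX\bC_m-\EE[\bC\bX\bC]$ on $\RR^{N\times N}$.

\begin{lemma}\label{L:conc}
Let $\varepsilon:=C\|\bLam\|_2^2\log(2M)/\sqrt M$. With probability at least $1-e^{-N}$,
\begin{equation}\label{E:conc}
\|\Xi(\bX)\|_F\le\varepsilon\|\bX\|_F\ \text{ for all }\bX,\qquad\text{and}\qquad\|\Xi(\bH^T\bH)\|_2\le\varepsilon\|\bH\|_2^2 .
\end{equation}
\end{lemma}
\pf Scale so that $\|\bLam\|_2=1$. Changing the sign of a column of $\bU_m$ does not change $\bC_m$, so we may take the $\bU_m$ uniform on $SO(N)$. We use the following concentration inequality~\cite[Thm.~5.17]{meckes}. If $F$ is $L$-Lipschitz on $SO(N)^M$ for the $\ell_2$-sum of the Frobenius metrics, then $\Pr(|F-\EE F|\ge z)\le2\exp[-(N-2)z^2/(24L^2)]$.

Let $\|\bX\|_2,\|\bX'\|_2\le1$ and $\mathrm{rank}(\bX)\le k$. The function $M^{-1}\sum_m\ip{\bX}{\bC_m\bX'\bC_m}$ is $4\sqrt{k/M}$-Lipschitz in $(\bU_m)$, so
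\begin{equation}\label{E:tail}
\Pr\big(|\ip{\bX}{\Xi(\bX')}|\ge z\big)\le2\exp[-NMz^2/(Ck)].
\end{equation}
Suppose also that $\mathrm{rank}(\bX')\le l$, where $k\le l\le N$. Write $\bX=\bP\bQ^T$ and $\bX'=\bP'\bQ'^T$, with factors of spectral norm at most one and of sizes $N\times k$ and $N\times l$. The spectral unit ball of $N\times k$ matrices has a $1/8$-net of size at most $17^{Nk}$. The form $\ip{\bX}{\Xi(\bX')}$ is linear in each of the four factors, so the supremum of its absolute value is at most twice the maximum over the nets. Take $z=C\sqrt{kl/M}$ in \eqref{E:tail}, and use a union bound over the nets and over $k\le l$. With probability at least $1-e^{-N}/2$, all such pairs satisfy $|\ip{\bX}{\Xi(\bX')}|\le C\sqrt{kl/M}$. They also satisfy $|\ip{\bX}{\Xi(\bX')}|\le2k$, because $\|\Xi(\bX')\|_2\le2$.

Now split an arbitrary $\bX$ along its singular value decomposition as $\sum_{i\ge0}\bX_i$, where $\bX_i$ carries the singular values with indices in $[2^i,2^{i+1})$. Then $\mathrm{rank}(\bX_i)\le2^i$, and the numbers $x_i:=2^{i/2}\|\bX_i\|_2$ satisfy $\sum_ix_i^2\le2\|\bX\|_F^2$. Split $\bX'$ in the same way. The two bounds give
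\[
|\ip{\bX}{\Xi(\bX')}|\le C\sum_{i,j}x_ix_j'\min\{M^{-1/2},2^{-|i-j|/2}\}.
\]
The symmetric matrix of minima has row sums at most $C\log(2M)/\sqrt M$, and this bounds its spectral norm. The first claim follows. For the second, fix $\bX'=\bH^T\bH/\|\bH\|_2^2$, and use \eqref{E:tail} with $k=1$, $z=C/\sqrt M$, and nets for the two factors of $\bX$ only. The failure probability is again at most $e^{-N}/2$. \done

Assume \eqref{E:conc}, scale so that $\|\bH\|=1$, and keep the notation of Appendix~\ref{A:benign}. Note that $g\|\bH\|_2^2\le1$. By \eqref{E:traces}, $bg=a+b\ge(\tr\bLam/N)^2$. Hence
\[
\eta:=\frac{\varepsilon}{bg}\le\frac{C\mu^2\log(2M)}{\sqrt M}\le\frac{C\delta}{\sqrt{c_1}} .
\]
Let $\ip{\cdot}{\cdot}_M$ be the inner product $\ip{\cdot}{\cdot}_\ens$ with the expectation replaced by the average over $m$. On the pair $\phi(\bP,\bQ)$, $\phi(\bP',\bQ')$, the two inner products differ by
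\begin{equation}\label{E:diff}
\frac1{2b}\big[\ip{\bP^T\bP'}{\Xi(\bQ^T\bQ')}+\ip{\bP^T\bQ'}{\Xi(\bQ^T\bP')}\big].
\end{equation}
Let $E:=(\hat{\bY}_m-\bY_m)_m$, so that $\|E\|_M=\nu$ and $f_M(\bK)=b\|R-E\|_M^2$. Define $\hat\Gamma_1$ and $\hat\Gamma_2$ as in \eqref{E:Gamma}, with $\ip{\cdot}{\cdot}_M$ in place of $\ip{\cdot}{\cdot}_\ens$ and $R-E$ in place of $R$. Let $\bK$ be second-order critical for $f_M$. As before, $\hat\Gamma_1=0$ and $\hat\Gamma_2\ge0$.

\emph{Case $0\le c\le9/20$.} Put $J:=1+q^2+g\|\bK\bK^T\|^2$. We have $g\|\bH\bH^T\|^2\le1$ and $\|\bK^T\bH\|^2\le\|\bK\bK^T\|\,\|\bH\bH^T\|$. By \eqref{E:tangent}, the squared ensemble norms of $A$, $B$ and $Y$ are at most $CJ$. By \eqref{E:conc} and \eqref{E:diff}, each inner product among them changes by at most $\eta J$. Thus
\[
\hat\Gamma_2\le\Gamma_2+C\eta J+C\nu\sqrt J .
\]
We claim that $\Gamma_2\le-c_0\delta J$. Checking the ranges $q\le1/4$, $1/4\le q\le1$ and $q\ge1$ shows that $(2q-1+t^2/2)^2+\delta q/3\ge\delta(1+q^2)/24$. The triangle inequality gives $g\|\bK\bK^T\|^2\le G/2+1$. So the claim follows from \eqref{E:G2}. Since $J\ge1$, we obtain $\hat\Gamma_2\le(-c_0\delta+C\eta+C\nu)J$, which is negative when $c_1$ is large. This case is therefore impossible.

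\emph{Case $c\ge9/20$.} Put $J':=d+d^2+g\|\bD\bD^T\|^2$. We have $R=2\phi(\bH,\bD)+\phi(\bD,\bD)$ and $\phi(\bK,\bD)=\phi(\bH,\bD)+\phi(\bD,\bD)$. Both $g\|\bH^T\bD\|^2$ and $g\|\bH\bD^T\|^2$ are at most $d$. By \eqref{E:tangent}, the squared ensemble norms of $\phi(\bH,\bD)$ and $\phi(\bD,\bD)$ are at most $CJ'$.

Each inner product among these two elements changes by at most $\eta J'$. Indeed, the only term of \eqref{E:diff} that involves $\bH^T\bH$ is $\ip{\Xi(\bH^T\bH)}{\bD^T\bD}$. By the second bound in \eqref{E:conc}, its absolute value is at most $\varepsilon\|\bH\|_2^2d\le b\eta d$. The other terms involve only $\bH^T\bD$, its transpose and $\bD^T\bD$, and the first bound applies to them. Consequently,
\[
0=\hat\Gamma_1\ge\Gamma_1-C\eta J'-C\nu\sqrt{J'} .
\]
Finally, $d^2\le2u^2+2d$ and $g\|\bD\bD^T\|^2\le2g\|\bD\bD^T+\frac32\sym(\bH\bD^T)\|^2+\frac92d$. So \eqref{E:G1} gives $\Gamma_1\ge c_0J'$. For large $c_1$ we conclude that $\|\bK-\bH\|\le\sqrt{J'}\le C\nu$. \done

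\begin{thebibliography}{99}
\bibitem{source} R. Shafipour, S. Segarra, A. G. Marques, and G. Mateos, ``Identifying the topology of undirected networks from diffused non-stationary graph signals,'' arXiv:1801.03862, 2018.
\bibitem{templates} S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, ``Network topology inference from spectral templates,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 3, 2017.
\bibitem{shen} Y. Shen, B. Baingana, and G. B. Giannakis, ``Tensor decompositions for identifying directed graph topologies and tracking dynamic networks,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{directed} R. Shafipour, A. Buciulea, S. Segarra, A. G. Marques, and G. Mateos, ``Directed graph topology inference via graph filter identification,'' arXiv:2606.27455, 2026.
\bibitem{covmatch} Y. Han, R. T. Rajan, and G. Leus, ``A covariance matching approach to graph topology identification,'' arXiv:2601.15999, 2026.
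\bibitem{zjsl} R. Y. Zhang, C. Josz, S. Sojoudi, and J. Lavaei, ``How much restricted isometry is needed in nonconvex matrix recovery?'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{zsl} R. Y. Zhang, S. Sojoudi, and J. Lavaei, ``Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.
\bibitem{mcraezhang} A. D. McRae and R. Y. Zhang, ``Sharp recovery and landscape guarantees for the nonconvex matrix LASSO,'' arXiv:2604.19381, 2026.
\bibitem{gjz} R. Ge, C. Jin, and Y. Zheng, ``No spurious local minima in nonconvex low rank problems: A unified geometric analysis,'' in \emph{Proc. ICML}, 2017.
\bibitem{yalcin} B. Yal\c{c}{\i}n, H. Zhang, J. Lavaei, and S. Sojoudi, ``Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods,'' in \emph{Proc. AISTATS}, 2022.
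\bibitem{abdalla} P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz, and A. Townsend, ``Expander graphs are globally synchronizing,'' arXiv:2210.12788, 2022.
\bibitem{mcraeboumal} A. D. McRae and N. Boumal, ``Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs,'' \emph{SIAM J. Optim.}, vol. 34, 2024.
\bibitem{hastings} M. B. Hastings, ``Random unitaries give quantum expanders,'' \emph{Phys. Rev. A}, vol. 76, 2007.
\bibitem{pisier} G. Pisier, ``Quantum expanders and geometry of operator spaces,'' \emph{J. Eur. Math. Soc.}, vol. 16, 2014.
\bibitem{bilu} Y. Bilu and N. Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol. 26, 2006.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, ``Gradient descent only converges to minimizers,'' in \emph{Proc. COLT}, 2016.
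\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\end{thebibliography}

\end{document}
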